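# LAGRANGIAN DUALITY WITHOUT COMPACTNESS FOR OPTIMAL CONTROL OF SCALAR HEMIVARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of scalar elliptic hemivariational inequalities in dimension $n\ge2$ whose nonconvex superpotential acts on the gradient. The flux law is coercive with $p$-growth, but satisfies no monotonicity, smallness or compactness condition. For constraints of obstacle or boundary type and a strictly monotone lower-order operator, we prove that the gap function gives the same lower-order error bound as in the monotone theory. This yields the zero duality gap property for bounded loads and for nonnegative costs that are weakly continuous in the state, uniformly in the control. For $p=2$ and a linear absorption term, strict monotonicity is also necessary for the gap to vanish for all such laws and costs. The proof constructs weakly continuous selections of exact solutions, which also give an existence theorem for Mosco-continuous state-dependent constraints.

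2020 *Mathematics Subject Classification:* 47J20; 49J20; 49N15; 35J87

*Keywords:* hemivariational inequality, nonlinear Lagrangian, zero duality gap, error bound, convex integration

## 1. Introduction

A nonlinear Lagrangian replaces the state constraint of a control problem by a penalty on its gap function. The method recovers the correct optimal value precisely when approximate states cannot do better than exact states; see Rubinov, Huang and Yang [17]. This zero duality gap property was proved for variational inequalities by Zhou, Yang and Teo [24], for mixed quasi-variational inequalities by Wang et al. [21], and for quasi-hemivariational inequalities by Long and Zeng [12]. The underlying argument is that a weak limit of approximate states is an exact state.

For this reason the nonconvex term $J(\gamma u)$ in [12] involves a compact operator $\gamma$. The usual alternative is a smallness condition that makes the whole operator strongly monotone [13], and this is the setting of the gap function error bounds in [9, 19]. Both assumptions exclude nonmonotone relations between gradient and flux, although nonmonotone material laws were one of the motivations for hemivariational inequalities [16]. For such laws, weak limits of approximate states need not solve the inequality.

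In this paper we show that, for scalar problems, duality survives this loss of compactness. A model case is
$$-\operatorname{div}\sigma(x,\nabla u)+mu+Bw\ni0,\qquad \sigma=a_0+\partial j,$$
where $m>0$ is a constant, $a_0$ is a Carathéodory field, $j(x,\cdot)$ is locally Lipschitz, and $\sigma$ is coercive with linear growth. Let $S(w)$ be the solution set and $g_w$ the gap function. We prove
$$m\,\operatorname{dist}_{L^2}(u,S(w))^2\le g_w(u).$$
The constant is the one from the monotone theory, however nonmonotone $\sigma$ is. Theorem 3 is the general form of this estimate. Theorem 4 deduces zero duality gap and, for Lipschitz costs, a rate and an explicit optimal multiplier. Theorem 5 shows that for a variable coefficient $m(x)\ge0$ the gap vanishes for all admissible laws and costs if and only if $u\mapsto mu$ is strictly monotone.

The closest constructions of exact solutions use convex integration [15]; see Kim and Yan [10], Yan [22], and, for stationary equations, Liao and Yan [11]. They require structural conditions on the law and start from regular subsolutions with values in a suitable open set. We need neither, though our solutions are only in $W^{1,p}$. We know of no earlier error bound or duality theorem for general nonmonotone gradient laws.

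The proof has two main steps. First, every point of the graph of $\sigma$ lies on a maximal monotone graph contained in a lamination hull of that graph. Second, a vanishing Tikhonov term, combined with these monotone graphs, forces each approximate solution to retain the oscillations of its predecessors. Several ingredients are borrowed. The wave cone comes from compensated compactness [20], and links between monotone graphs and hulls appear in [18, 7]. The convergence argument adapts a classical device for monotone operators (compare [5]). The treatment of parameters follows [1, 8]. The resulting estimate resembles the one-sided Filippov theorem of [6].

Our restrictions should be stated at once. The unknown is scalar and gradient constraints are excluded. In the duality theorem the lower-order terms are monotone, and the cost is weakly continuous in the state, whereas [12] allows weakly lower semicontinuous costs.

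Section 2 fixes the framework. Section 3 constructs exact solutions, Section 4 treats duality, and Section 5 gives relaxation and stability results.

## 2. Preliminaries

Let $n\ge2$, $1<p<\infty$ and $p'=p/(p-1)$. Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, and let $X$ be a closed subspace with $W_0^{1,p}(\Omega)\subset X\subset W^{1,p}(\Omega)$. We write $\|\cdot\|$ for its norm and $\|\cdot\|_r$ for the $L^r$ norm. Integrals are over $\Omega$ unless otherwise indicated. Put $\Lambda e=|e|^{p-2}e$ and
$$Z=L^p(\Omega;\mathbb R^n)\times L^{p'}(\Omega;\mathbb R^n),\qquad \|(E,D)\|_Z=\|E\|_p+\|D\|_{p'},$$
$$q(e,d)=e\cdot d,\qquad Q(E,D)=\int E\cdot D .$$

**Definition 1.** An operator $A:X\to X^*$ is *strongly continuous* if $u_k\rightharpoonup u$ implies $Au_k\to Au$. Set
$$\mu(u,v)=\langle Au-Av,u-v\rangle .$$
Then $A$ is *monotone* if $\mu\ge0$, and *strictly monotone* if $\mu(u,v)>0$ for $u\ne v$.

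**Definition 2.** Sets $K_l$ *Mosco-converge* to $K$ if every point of $K$ is a strong limit of points of $K_l$, and every weak subsequential limit of points of $K_l$ lies in $K$.

Besides the Kakutani–Fan–Glicksberg and minimax theorems, we use the following classical facts.

**Lemma 1.**

(a) ([2]) *Let $C_0$ be a closed subset of a metric space $C$. A continuous map $C_0\to\mathbb R^n\setminus\{0\}$ that is homotopic to a constant extends continuously to a map $C\to\mathbb R^n\setminus\{0\}$.*

(b) ([14, 23]) *If $N:\mathbb R^n\to\mathbb R^n$ is nonexpansive, then $M_N=\{(\frac{s+Ns}2,\frac{s-Ns}2):s\in\mathbb R^n\}$ is maximal monotone. For $\kappa>0$ and $\xi\in\mathbb R^n$, exactly one $(e,d)\in M_N$ satisfies $e+\kappa\Lambda^{-1}d=\xi$. The map $\xi\mapsto d$ is continuous and monotone.*

(c) ([3]) *Let $\mathcal P$ be a Polish space. A Lebesgue$\,\otimes\,$Borel measurable subset of $\Omega\times\mathcal P$ has a measurable projection onto $\Omega$, and admits a measurable selection over that projection.*

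(d) ([23]) *Let $\mathcal A:X\to X^*$ be continuous and monotone, with $\langle\mathcal Au,u\rangle/\|u\|\to\infty$ as $\|u\|\to\infty$. Let $\varphi$ be convex and continuous, and let $K\ni0$ be closed and convex. Then some $u\in K$ satisfies $\langle\mathcal Au,v-u\rangle+\varphi(v)-\varphi(u)\ge0$ for all $v\in K$.*

We now describe the problem. Given $\sigma:\Omega\times\mathbb R^n\to2^{\mathbb R^n}$, $\varphi:X\to\mathbb R$ and $f\in X^*$, put
$$\sigma^\circ(x,e;e')=\sup_{d\in\sigma(x,e)}d\cdot e',\qquad \ell_f(u,v)=\langle Au+f,v-u\rangle+\varphi(v)-\varphi(u).$$
Note that $\ell_f(u,v)+\ell_f(v,u)=-\mu(u,v)$. Let $S(f,K)$ be the set of $u\in K$ such that
$$\Phi_f(u,v):=\int\sigma^\circ(x,\nabla u;\nabla v-\nabla u)+\ell_f(u,v)\ge0\qquad\forall v\in K.\tag{2.1}$$
If $\sigma=a_0+\partial j$, where $\partial j$ is Clarke's gradient [4], then $\sigma^\circ(x,e;e')=a_0(x,e)\cdot e'+j^\circ(x,e;e')$. Thus (2.1) is a hemivariational inequality in integral form with $\gamma=\nabla$.

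Let $U$ be a nonempty set of controls, and let $B:U\to X^*$, $K:U\to2^X$ and $\mathcal J:U\times X\to\mathbb R_+$. Write $S(w)=S(Bw,K(w))$. The control problem is
$$\text{minimize }\mathcal J(w,u)\quad\text{subject to }w\in U,\ u\in S(w).\tag{2.2}$$
As in [12], the gap function is formed on bounded sets. For a large radius $R$, fixed in Section 4, let $K_R(w)=\{v\in K(w):\|v\|\le R\}$ and
$$g_w(u)=\sup_{v\in K_R(w)}\big(-\Phi_{Bw}(u,v)\big),\qquad u\in K_R(w).$$
The sign is chosen so that $g_w$ vanishes exactly on $S(w)$. The perturbation function is
$$\beta(y)=\inf\{\mathcal J(w,u):w\in U,\ u\in K_R(w),\ g_w(u)\le y\}.$$

**Definition 3.** Let $P:\mathbb R_+^2\to\mathbb R$ satisfy $P(y,0)=y$ and $P(y,z)\ge\max\{y,c_Pz\}$ for some $c_P>0$. The *nonlinear Lagrangian dual function* is
$$F_P(\lambda)=\inf_{w\in U,\ u\in K_R(w)}P\big(\mathcal J(w,u),\lambda g_w(u)\big),\qquad\lambda\ge0 .$$
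The *zero duality gap property* is the equality $\sup_{\lambda\ge0}F_P(\lambda)=\beta(0)$.

## 3. Existence of solutions

The following three hypotheses are assumed from now on.

$(H_\sigma)$: $\sigma$ has nonempty convex values and a Lebesgue$\,\otimes\,$Borel measurable graph. For each $x$, the graph $\Gamma(x)$ of $\sigma(x,\cdot)$ is closed. There are $\alpha>0$ and $0\le h\in L^1(\Omega)$ such that
$$\Gamma(x)\subset G(x):=\{(e,d):e\cdot d\ge\alpha(|e|^p+|d|^{p'})-h(x)\}.\tag{3.1}$$

$(H_A)$: $A$ is monotone and strongly continuous, and $\|\nabla u\|_p^p+\langle Au,u\rangle\ge c\|u\|^p-c^{-1}$ on $X$ for some $c>0$.

$(H_\varphi)$: $\varphi$ is convex and sequentially weakly continuous.

We impose the next hypothesis on families of constraint sets.

$(H_K)$: Each set in the family is closed and convex and contains $0$. For every compact $\Omega'\subset\Omega$ there are $v'\in X$ and $t>0$ such that $v'+\psi$ belongs to every set in the family whenever $\psi\in C_c^\infty(\Omega)$, $\operatorname{supp}\psi\subset\Omega'$ and $|\psi|\le t$.

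*Remark 1.* Condition (3.1) gives $|d|^{p'}\le C(|e|^p+h(x))$ on $\Gamma(x)$. Hence $\sigma(x,\cdot)$ is upper semicontinuous with compact values.

The law $\sigma=a_0+\partial j$ satisfies $(H_\sigma)$ if $a_0$ is Carathéodory, $j$ is measurable in $x$ and locally Lipschitz in $e$, and every $d\in\sigma(x,e)$ obeys $|d|\le C(1+|e|^{p-1})$ and $d\cdot e\ge|e|^p/C-C$. Hypothesis $(H_K)$ covers closed convex conditions on the trace that admit $0$ (take $v'=0$). It also covers obstacles $v\ge o$ with $o\le0$ (take a cutoff function for $v'$).

If $A$ is strictly monotone, then for bounded sequences in $X$,
$$\mu(u_k,v_k)\to0\quad\Longrightarrow\quad u_k-v_k\rightharpoonup0.\tag{3.2}$$
Indeed, weak limits $u,v$ along a common subsequence satisfy $\mu(u,v)=0$.

Let $\mathcal G=\{y\in Z:y(x)\in\Gamma(x)\text{ a.e.}\}$. This set is nonempty by Lemma 1(c).

**Definition 4.** Let $\varepsilon,\delta\in[0,1]$. An *$(\varepsilon,\delta)$-solution* for $(f,K)$ is a pair $u\in K$, $y=(E,D)\in\mathcal G$ such that $\|E-\nabla u\|_p\le\delta$ and
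$$\int(D+\varepsilon\Lambda E)\cdot\nabla(v-u)+\ell_f(u,v)\ge-\delta(1+\|v-u\|)\qquad\forall v\in K.\tag{3.3}$$

**Lemma 2.** *Let $u\in X$, and let $(E,D)\in Z$ take values in $G(x)$ a.e. Suppose that $\|E-\nabla u\|_p\le1$ and that (3.3) holds for $v=0$. Then*
$$\|u\|^p+\|E\|_p^p+\|D\|_{p'}^{p'}\le C_0\big(1+\max\{0,-\langle f,u\rangle\}\big),$$
*where $C_0$ depends only on $X,\alpha,h,A,\varphi$.*

*Proof.* For some $\alpha_1\in(0,1]$,
$$\int(D+\varepsilon\Lambda E)\cdot\nabla u\ge\alpha(\|E\|_p^p+\|D\|_{p'}^{p'})-\|h\|_1-\|D\|_{p'}-\|E\|_p^{p-1}\ge\alpha_1(\|\nabla u\|_p^p+\|D\|_{p'}^{p'})-C.$$
By $(H_A)$,
$$\alpha_1\|\nabla u\|_p^p+\langle Au,u\rangle\ge\alpha_1(c\|u\|^p-c^{-1})+(1-\alpha_1)\langle A0,u\rangle .$$
Also $\varphi(u)\ge-C(1+\|u\|)$. Insert these bounds in (3.3) and absorb the linear terms. □

When $f$ ranges over a bounded set, $R_0$ denotes the resulting bound for $\|u\|$, $\|E\|_p$ and $\|D\|_{p'}$. It applies to every $u$ with $\Phi_f(u,0)\ge0$: take $E=\nabla u$ and a measurable $D$ attaining $\sigma^\circ(x,\nabla u;-\nabla u)$.

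We next construct monotone graphs inside a hull of $\Gamma(x)$. Call a subset of $\mathbb R^{2n}$ *lamination convex* if it contains the segment $[z_1,z_2]$ whenever it contains $z_1,z_2$ and $q(z_1-z_2)=0$. Each function $q(\cdot-a)$ is affine along such segments. Hence $G(x)$ and the sets $\{q(\cdot-a)\ge0\}$ are lamination convex.

Let $\mathcal T$ be the smallest family of finite subsets of $\mathbb R^{2n}$ that contains $\{0\}$ and is closed under the operation
$$(T_1,T_2)\mapsto(T_1+(1-t)b)\cup(T_2-tb),\qquad q(b)=0,\quad 0<t<1.\tag{3.4}$$
Define
$$r(x,z)=\inf_{T\in\mathcal T}\max_{b\in T}\operatorname{dist}(z+b,\Gamma(x)),\qquad H(x)=\{z\in G(x):r(x,z)=0\}.$$
The infimum can be restricted to a countable subfamily that is dense for the Hausdorff distance. Thus $r$ is measurable in $x$ and $1$-Lipschitz in $z$. It follows that $H$ has a measurable graph and closed values. Clearly $\Gamma(x)\subset H(x)$, and (3.4) shows that $H(x)$ is lamination convex.

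**Lemma 3.** *For every $a\in\mathcal G$ there is a measurable family of nonexpansive maps $N_x:\mathbb R^n\to\mathbb R^n$ such that $a(x)\in M_{N_x}\subset H(x)$ a.e.*

*Proof.* Fix $x$ and omit it from the notation. Let $\pi(e,d)=e+d$. Call a closed set $C\subset H$ *essential* if every continuous $g:C\to\mathbb R^n$ with $g-\pi$ bounded has a zero.

(i) *The set $\Gamma$ is essential.* By Tietze's theorem, $g=\pi-b$ on $\Gamma$, with $b$ bounded and continuous on $\mathbb R^{2n}$. Let $\Pi$ be the projection onto the ball of radius $\rho$ in $\mathbb R^n$. Apply Kakutani's theorem to
$$(e,d)\mapsto\{\Pi(b(e,d)-d)\}\times\sigma(e)$$
on the product of this ball and a ball containing its image under $\sigma$. We obtain $(e,d)\in\Gamma$ with $e=\Pi(b-d)$.

If $|b-d|>\rho$, then $|e|=\rho$ and $b-d=te$ with $t>1$. Hence $\rho\sup|b|\ge\rho^2+e\cdot d\ge\rho^2-h$, which is false for large $\rho$. Therefore $e+d=b$, that is, $g(e,d)=0$.

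(ii) *Truncation preserves essential sets.* Let $C$ be essential and $a\in H$. Let $C_+$, $C_-$ and $C_0$ be the parts of $C$ where $q(\cdot-a)$ is nonnegative, nonpositive and zero, respectively. Since $C\subset G$, the set $C_-$ is compact. Therefore
$$C'=C_+\cup\bigcup_{z\in C_0}[a,z]$$
is a closed subset of $H\cap\{q(\cdot-a)\ge0\}$.

Suppose that $g:C'\to\mathbb R^n\setminus\{0\}$ is continuous and $g-\pi$ is bounded. The homotopy $g(a+t(z-a))$ joins $g|_{C_0}$ to a constant. By Lemma 1(a), $g|_{C_0}$ has a zero-free extension to $C_-$; if $C_0$ is empty, use a nonzero constant. Glue this extension to $g|_{C_+}$. The result is zero-free on $C$ and at bounded distance from $\pi$, a contradiction. So $C'$ is essential.

(iii) *Extension.* Let $a_0,\dots,a_k\in H$ satisfy $q(a_i-a_l)\ge0$ for all $i,l$. Starting from $\Gamma$, truncate successively at $a_0,\dots,a_k$. At step $i$, the lamination convex set $\bigcap_{l<i}\{q(\cdot-a_l)\ge0\}$ contains both $a_i$ and the current essential set, so it contains the next one. The final essential set thus lies in $\bigcap_{l\le k}\{q(\cdot-a_l)\ge0\}$. Taking $g=\pi-s$, we find in it a point $a_{k+1}$ with any prescribed value $\pi(a_{k+1})=s$.

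Start from the given point $a$ and let $s$ run through a dense sequence. Since $4q(e,d)=|e+d|^2-|e-d|^2$, the assignment $e+d\mapsto e-d$ on the points so obtained extends to a nonexpansive map $N$ on $\mathbb R^n$. As $H$ is closed, $a\in M_N\subset H$.

Finally, the nonexpansive maps form a Polish space under locally uniform convergence. The conditions $a(x)\in M_N\subset H(x)$ are jointly measurable in $(x,N)$, because the inclusion can be checked at rational $s$. Lemma 1(c) gives the selection. □

We now realize points of $H(x)$ by oscillations. For $\zeta\in Z$ define the seminorm
$$[\zeta]=\inf\big(\|\zeta-(\nabla\psi,\operatorname{div}W)\|_Z+\|\psi\|_\infty+\|W\|_\infty\big).$$
The infimum is over smooth functions $\psi$ and smooth skew-symmetric matrix fields $W$ on $\mathbb R^n$, and the divergence is taken by rows. Note that $\operatorname{div}W$ is divergence free. An *oscillation* is a sequence $\zeta_k$, bounded in $L^\infty$, with $[\zeta_k]\to0$.

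**Lemma 4.**

(a) *If $\zeta_k$ is an oscillation, then $[b\zeta_k]\to0$ uniformly for $b$ in any $L^1$-compact set of functions with $|b|\le1$.*

(b) *For each $T\in\mathcal T$ there is an oscillation with values in $T$.*

(c) *Let $z\in Z$ satisfy $z(x)\in H(x)$ a.e., and let $\tau>0$. There are an oscillation $\zeta_k$ and $y_k\in\mathcal G$ with $\|z+\zeta_k-y_k\|_Z\le\tau$ for all $k$.*

*Proof.* (a) For smooth $b'$, the product rule gives $[b'\zeta]\le C_{b'}[\zeta]$. Hence $[b\zeta_k]\le C_{b'}[\zeta_k]+\|(b-b')\zeta_k\|_Z$. Now use a finite net of smooth functions $b'$ with $|b'|\le1$.

(b) We argue by induction over (3.4). Write $b=(e,d)$. Since $e\cdot d=0$ and $n\ge2$, there is a unit vector $\nu$ with $e=s\nu$ and $d\cdot\nu=0$. Let $\vartheta$ be a periodic Lipschitz function whose derivative takes only the values $1-t$ and $-t$. Mollifications of the potentials
$$\frac sk\,\vartheta(kx\cdot\nu),\qquad\frac1k\,\vartheta(kx\cdot\nu)\,(d\otimes\nu-\nu\otimes d)$$
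show that $\vartheta'(kx\cdot\nu)b$ is an oscillation.

Let $O_k=\{x:\vartheta'(kx\cdot\nu)=1-t\}$, and let $\zeta^1,\zeta^2$ be oscillations with values in $T_1,T_2$. By (a), if $l(k)$ grows fast enough, then
$$\vartheta'(kx\cdot\nu)b+1_{O_k}\zeta^1_{l(k)}+1_{\Omega\setminus O_k}\zeta^2_{l(k)}$$
is the required oscillation.

(c) Fix $\tau'>0$. Up to a null set, partition $\Omega$ into measurable sets $O_1,O_2,\dots$ such that, on $O_l$, the set $z(x)+T_l$ lies within $\tau'$ of $\Gamma(x)$ for a fixed $T_l\in\mathcal T$. Let $\zeta^l$ be given by (b), and put $\zeta_k=\sum_{l\le L}1_{O_l}\zeta_k^l$.

On $\bigcup_{l\le L}O_l$, let $y_k(x)$ be a measurably chosen point of $\Gamma(x)$ nearest to $z(x)+\zeta_k(x)$. Elsewhere let $y_k$ equal a fixed element of $\mathcal G$. It suffices to take $\tau'$ small and then $L$ large. □

An *admissible family* $(f_\theta,K_\theta)_{\theta\in\Theta}$ consists of a compact metric space $\Theta$, a norm-continuous map $\theta\mapsto f_\theta\in X^*$, and a Mosco-continuous family $K_\theta$ satisfying $(H_K)$. We write $\ell_\theta=\ell_{f_\theta}$.

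**Lemma 5.** *Let $z:\Theta\to Z$ be continuous and $\tau>0$. There are points $\theta_1,\dots,\theta_L$ and measurable partitions $(\Omega_i(\theta))_{i\le L}$ of $\Omega$ such that each map $\theta\mapsto1_{\Omega_i(\theta)}$ is continuous into $L^1$ and*
$$\Big\|z(\theta)-\sum_i1_{\Omega_i(\theta)}z(\theta_i)\Big\|_Z\le\tau\qquad\forall\theta\in\Theta.$$

*Proof.* Write $z=(E,D)$ and $\rho_i(\theta)=|E(\theta)-E(\theta_i)|^p+|D(\theta)-D(\theta_i)|^{p'}$. Given $\tau'>0$, choose the $\theta_i$ and a continuous partition of unity $(t_i)$ so that $\int\rho_i(\theta)<\tau'$ whenever $t_i(\theta)>0$.

Split $[0,1)$ into consecutive intervals $I_i(\theta)$ of lengths $t_i(\theta)$. Let $\Omega_i(\theta)$ consist of the $x\in\Omega$ for which the fractional part of $kx_1$ lies in $I_i(\theta)$. As $k\to\infty$, we have $\int_{\Omega_i(\theta)}\rho\to t_i(\theta)\int\rho$, uniformly in $\theta$ and in $\rho$ from a compact subset of $L^1$. For large $k$, therefore, $\sum_i\int_{\Omega_i(\theta)}\rho_i(\theta)<2\tau'$ for all $\theta$. Take $\tau'$ small. □

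**Lemma 6.** *Consider an admissible family and $0<\tau\le1/5$. Let $v:\Theta\to X$ and $a,z,\bar z:\Theta\to Z$ be continuous, with $\bar z=(\nabla v,\bar D)$. Suppose, for every $\theta$, that $v(\theta)\in K_\theta$, that $z(\theta)(x)\in H(x)$ a.e., that $\|z(\theta)-\bar z(\theta)\|_Z\le\tau$, and that*
$$\int\bar D(\theta)\cdot\nabla(\tilde v-v(\theta))+\ell_\theta(v(\theta),\tilde v)\ge0\qquad\forall\tilde v\in K_\theta.\tag{3.5}$$
*Then there are $(0,5\tau)$-solutions $(u(\theta),y(\theta))$ for $(f_\theta,K_\theta)$, with $y$ continuous, such that on $\Theta$*
$$\|u-v\|_p\le\tau,\qquad Q(y-a)\ge Q(\bar z-a)-C\tau .$$
*Here $C$ depends only on $R_0$ and $\sup\|a\|_Z$.*

*Proof.* Apply Lemma 5 to $z$, and then Lemma 4(c) to each $z(\theta_i)$ with tolerance $\tau/L$. Patch the resulting fields on the sets $\Omega_i(\theta)$. This gives continuous maps $y_k:\Theta\to\mathcal G$ and uniformly bounded fields $\zeta_k(\theta)$ with $\|y_k-z-\zeta_k\|_Z\le2\tau$. By Lemma 4(a), $\sup_\theta[\zeta_k(\theta)]\to0$. Below, every $o(1)$ is uniform in $\theta$ as $k\to\infty$.

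Choose a cutoff $\chi\in C_c^\infty(\Omega)$ with $\|(1-\chi)\zeta_k(\theta)\|_Z\le\tau$ for all $k,\theta$. Multiply nearly optimal potentials for $\zeta_k(\theta)$ by $\chi$. We obtain $\psi_k(\theta)$ and $W_k(\theta)$, supported in $\operatorname{supp}\chi$ and tending uniformly to zero. The fields $\omega_k=(\nabla\psi_k,\operatorname{div}W_k)$ are uniformly bounded in $Z$, and
$$\|y_k-\bar z-\omega_k\|_Z\le4\tau+o(1).\tag{3.6}$$
Moreover, $Q(\omega_k)=0$, and $\omega_k(\theta_k)\rightharpoonup0$ for every sequence $\theta_k$.

Take $v'$ and $t$ from $(H_K)$ for $\Omega'=\operatorname{supp}\chi$. Put $s_k=k^{-1}+t^{-1}\sup_\theta\|\psi_k(\theta)\|_\infty$. For large $k$,
$$u_k:=(1-s_k)v+s_k(v'+\psi_k/s_k)\in K_\theta.$$
Along every sequence $\theta_k$ we have $u_k-v\rightharpoonup0$. By compactness of $\Theta$, the quantities $\|u_k-v\|_p$, $\|Au_k-Av\|_{X^*}$, $\ell_\theta(v,u_k)$ and $\int\bar D\cdot\nabla(v-u_k)$ are all $o(1)$.

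Write $y_k=(E_k,D_k)$. Then $\|E_k-\nabla u_k\|_p\le4\tau+o(1)$. The field $\operatorname{div}W_k$ is orthogonal to all gradients, and
$$\ell_\theta(u_k,\tilde v)=\ell_\theta(v,\tilde v)-\ell_\theta(v,u_k)+\langle Au_k-Av,\tilde v-u_k\rangle .$$
Thus (3.5) and (3.6) give
$$\int D_k\cdot\nabla(\tilde v-u_k)+\ell_\theta(u_k,\tilde v)\ge-(4\tau+o(1))(1+\|\tilde v-u_k\|)\qquad\forall\tilde v\in K_\theta .$$
So $(u_k,y_k)$ is a $(0,5\tau)$-solution for large $k$, and $\|y_k\|_Z\le2R_0$. Using (3.6) again,
$$Q(y_k-a)\ge Q(\bar z-a+\omega_k)-C\tau=Q(\bar z-a)+o(1)-C\tau .$$
Fix a sufficiently large $k$. □

**Proposition 1.** *Let $A$ be strictly monotone and consider an admissible family. Let $a:\Theta\to\mathcal G$ be continuous, $\varepsilon\in[0,1]$ and $\delta\in(0,1]$. There are $(\varepsilon,\delta)$-solutions $(u(\theta),y(\theta))$ for $(f_\theta,K_\theta)$, with $y$ continuous, and a continuous map $v:\Theta\to X$, such that on $\Theta$*
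$$\|u-v\|_p\le\delta,\qquad Q(y-a)\ge-\delta-2\varepsilon(R_0^p+\|a\|_Z^p).$$

*Proof.* (i) First let $\varepsilon=0$. Fix a small $\kappa\in(0,1]$; the constants $C$ below do not depend on $\kappa$ or $\theta$. Apply Lemma 5 to $a$ with tolerance $\kappa$, and write $\tilde a(\theta)=\sum_i1_{\Omega_i(\theta)}a(\theta_i)$. Lemma 3 gives measurable maximal monotone graphs $M_i(x)\subset H(x)$ through $a(\theta_i)(x)$.

By Lemma 1(b),(c), there are Carathéodory maps $b_i$, monotone in $\xi$, such that
$$(\xi-\kappa\Lambda^{-1}b_i(x,\xi),\,b_i(x,\xi))\in M_i(x).$$
If $\xi=e+\kappa\Lambda^{-1}d$, then $\xi\cdot d\ge e\cdot d$ and $|\xi|^p+|d|^{p'}\le2^p(|e|^p+|d|^{p'})$. Hence the graph of $b_i$ satisfies (3.1) with $2^{-p}\alpha$ in place of $\alpha$.

Put $b_\theta=\sum_i1_{\Omega_i(\theta)}b_i$ and $\sigma_\theta=b_\theta+\kappa\Lambda$. By Lemma 1(d) and strict monotonicity, there is a unique $v(\theta)\in K_\theta$ satisfying (3.5) with $\bar D(\theta)=\sigma_\theta(\nabla v(\theta))$. By Lemma 2, $\|v(\theta)\|+\|b_\theta(\nabla v(\theta))\|_{p'}\le C$.

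We claim that $v$ is continuous. Let $\theta_l\to\theta$, and write $v_l=v(\theta_l)$ and $v=v(\theta)$. Along a subsequence, $v_l\rightharpoonup\bar v\in K_\theta$. Test the inequality for $v_l$ with points of $K_{\theta_l}$ converging strongly to $v$, and test the inequality for $v$ with $\bar v$. Since $\sigma_{\theta_l}(\nabla v)\to\sigma_\theta(\nabla v)$ in $L^{p'}$, addition gives
$$\int\big(\sigma_{\theta_l}(\nabla v_l)-\sigma_{\theta_l}(\nabla v)\big)\cdot\nabla(v_l-v)+\mu(v,\bar v)\le o(1).$$
Hence $\bar v=v$ and $\int(\Lambda\nabla v_l-\Lambda\nabla v)\cdot\nabla(v_l-v)\to0$. By Hölder's inequality, $\|\nabla v_l\|_p\to\|\nabla v\|_p$. Uniform convexity gives $v_l\to v$, which proves the claim.

It follows that
$$z=\big(\nabla v-\kappa\Lambda^{-1}b_\theta(\nabla v),\,b_\theta(\nabla v)\big),\qquad\bar z=(\nabla v,\bar D)$$
are continuous in $\theta$, and $\|z-\bar z\|_Z\le C\kappa$. On $\Omega_i(\theta)$, both $z(\theta)$ and $\tilde a(\theta)$ take values in $M_i(x)\subset H(x)$. Thus $Q(z-\tilde a)\ge0$, and so $Q(\bar z-a)\ge-C\kappa$. Apply Lemma 6 with $\tau=C\kappa$, and take $\kappa$ small.

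(ii) Let $\varepsilon>0$ and write $a=(E_a,D_a)$. The law $\sigma+\varepsilon\Lambda$ satisfies $(H_\sigma)$ with the constant $2^{-p'}\alpha$. Apply (i) to this law and to the map $(E_a,D_a+\varepsilon\Lambda E_a)$. The resulting field has the form $(E,D+\varepsilon\Lambda E)$ with $y=(E,D)\in\mathcal G$. Then $y$ is continuous, $(u,y)$ is an $(\varepsilon,\delta)$-solution for $\sigma$, and
$$Q(y-a)+\varepsilon\int(\Lambda E-\Lambda E_a)\cdot(E-E_a)\ge-\delta .$$
The integral is at most $2(\|E\|_p^p+\|E_a\|_p^p)$. □

For a monotone law, every solution satisfies Minty's inequality against every test function. The next theorem says that for an arbitrary law, some solution does so against a prescribed test function, up to an arbitrarily small error.

**Theorem 1.** *Assume $(H_\sigma),(H_A),(H_\varphi)$, and let $A$ be strictly monotone. Let $(f_\theta,K_\theta)_{\theta\in\Theta}$ be an admissible family. Fix $u_0\in X$, $y_0=(E_0,D_0)\in\mathcal G$ and $\eta>0$. Then there is a weakly continuous map $u:\Theta\to X$ such that $u(\theta)\in S(f_\theta,K_\theta)$ for every $\theta$, and*
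$$\int D_0\cdot(E_0-\nabla u(\theta))+\ell_\theta(u(\theta),u_0)\ge-\eta-R_0\|E_0-\nabla u_0\|_p\tag{3.7}$$
*whenever $u_0\in K_\theta$.*

*Proof.* (i) *The iteration.* We shall choose numbers $\varepsilon_k\in(0,1]$ with $\varepsilon_{k+1}\le\varepsilon_k^2$. For $k\ge1$, apply Proposition 1 with $a=y_{k-1}$, $\varepsilon=\varepsilon_k$ and $\delta=\varepsilon_k^2$. Denote the resulting maps by $u_k$, $y_k=(E_k,D_k)$ and $v_k$. By Lemma 2, for $k\ge1$ we have $Q(y_{k+1}-y_k)\ge-C\varepsilon_k^2$, where $C$ is independent of $k$, of $\theta$ and of the choice of the sequence.

Test (3.3) for $u_k$ with $u_{k+1}$, test it for $u_{k+1}$ with $u_k$, and add. Since $\|E_k-\nabla u_k\|_p\le\varepsilon_k^2$ and $\varepsilon_{k+1}\le\varepsilon_k^2$, we obtain
$$Q(y_{k+1}-y_k)+\mu(u_k,u_{k+1})+\varepsilon_k\int\Lambda E_k\cdot\nabla(u_k-u_{k+1})\le C\varepsilon_k^2 .$$
Here $\mu\ge0$ and the integral is bounded. Therefore, with $C_1$ depending only on $R_0$ and $p$,
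$$\mu(u_k,u_{k+1})\le C_1\varepsilon_k,\qquad\int\Lambda E_k\cdot\nabla(u_k-u_{k+1})\le C_1\varepsilon_k.\tag{3.8}$$

(ii) *Choice of $\varepsilon_k$.* Fix $\tau\in(0,1)$. Once $y_1,\dots,y_{k-1}$ have been constructed, the set
$$\mathcal C_k=\{\Lambda E_i(\theta):1\le i<k,\ \theta\in\Theta\}$$
is compact in $L^{p'}$. By (3.2), we can choose $\varepsilon_k\le2^{-k}\tau$, with $\varepsilon_k\le\varepsilon_{k-1}^2$ if $k\ge2$, so small that the following holds. If $\|v\|,\|\tilde v\|\le R_0$ and $\mu(v,\tilde v)\le C_1\varepsilon_k$, then
$$\|v-\tilde v\|_p\le2^{-k}\tau,\qquad\Big|\int F\cdot\nabla(v-\tilde v)\Big|\le2^{-k}\quad\forall F\in\mathcal C_k.\tag{3.9}$$

By (3.8) and (3.9), $u_k$ converges in $L^p$, uniformly on $\Theta$, to a map $u$ with $\|u-u_1\|_p\le\tau$. Also $u_k(\theta)\rightharpoonup u(\theta)$ in $X$, so $u(\theta)\in K_\theta$ and $\|u(\theta)\|\le R_0$. The continuous maps $v_k$ have the same uniform limit in $L^p$. Thus $u$ is continuous into $L^p$ and bounded in $X$, and hence weakly continuous.

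(iii) *Strong convergence.* Fix $\theta$. Add the second inequality in (3.8) to the second inequality in (3.9) for the pairs $(u_l,u_{l+1})$, $l>k$. This gives
$$\int\Lambda E_k\cdot\nabla(u_k-u)\le C_1\varepsilon_k+2^{-k}.$$
Consequently,
$$\|E_k\|_p^p\le\|E_k\|_p^{p-1}\|\nabla u\|_p+o(1),$$
so $\limsup\|E_k\|_p\le\|\nabla u\|_p$. Since $E_k\rightharpoonup\nabla u$, uniform convexity yields $E_k\to\nabla u$ in $L^p$. Hence $u_k\to u$ in $X$.

Along a subsequence, $E_k\to\nabla u$ a.e. and $D_k\rightharpoonup D$. As $\sigma(x,\cdot)$ is upper semicontinuous with compact convex values, Mazur's lemma gives $D\in\sigma(x,\nabla u)$ a.e. Passing to the limit in (3.3) shows that $u(\theta)\in S(f_\theta,K_\theta)$.

(iv) *Proof of (3.7).* Suppose $u_0\in K_\theta$. Testing (3.3) for $u_1$ with $u_0$ gives
$$\int D_1\cdot(E_0-E_1)+\ell_\theta(u_1,u_0)\ge-C\varepsilon_1-R_0\|E_0-\nabla u_0\|_p,$$
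where $C$ may now depend on $u_0$ and $y_0$. Add the inequality $Q(y_1-y_0)\ge-C\varepsilon_1$. We obtain (3.7) with $u_1$ in place of $u$ and $C\tau$ in place of $\eta$.

The ball of radius $R_0$ in $X$ is compact for the $L^p$ metric. On its product with $\Theta$, the left side of (3.7) is a continuous, hence uniformly continuous, function of $(u,\theta)$. Since $\|u-u_1\|_p\le\tau$, a sufficiently small $\tau$ gives (3.7). □

The continuity of the selection lets us treat state-dependent constraints and nonmonotone lower-order terms. Strict monotonicity is no longer required.

**Theorem 2.** *Assume $(H_\sigma),(H_A),(H_\varphi)$. Let $(K(z))_{z\in X}$ satisfy $(H_K)$, with $K(z_l)$ Mosco-converging to $K(z)$ whenever $z_l\rightharpoonup z$. Let $Y$ be a separable reflexive Banach space and $\gamma:X\to Y$ a compact linear operator. Let $J:Y\to\mathbb R$ be Lipschitz on bounded sets, with $J^\circ(y;-y)\le c_J(1+\|y\|_Y^r)$ for some $c_J>0$ and $1\le r<p$. Then for every $f\in X^*$ there is $u\in K(u)$ such that*
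$$\Phi_f(u,v)+J^\circ(\gamma u;\gamma v-\gamma u)\ge0\qquad\forall v\in K(u).$$

*Proof.* The operator $A_1u=\arctan u$ from $X$ to $X^*$ is strictly monotone and strongly continuous, and has bounded range. Let $\Pi$ be the radial retraction of $Y$ onto the ball of radius $\rho\ge1$, and let $L$ bound $\partial J$ on that ball.

For $\theta=(z,\xi)\in X\times Y^*$ with $\|\xi\|_{Y^*}\le L$, consider (2.1) with the operator $A+A_1$, the load $f_\theta=f+\gamma^*\xi-A_1z$ and the set $K_\theta=K(z)$. By Lemma 2, all its solutions have norm at most some $\rho_1$ independent of $\theta$. Give
$$\Theta=\{\|z\|\le\rho_1\}\times\{\|\xi\|_{Y^*}\le L\}$$
the weak topology. It is compact and metrizable, and the family is admissible. Let $u(\theta)$ be a selection from Theorem 1.

The map $\theta\mapsto\{u(\theta)\}\times\partial J(\Pi\gamma z)$ has a closed graph and nonempty convex values in $\Theta$. It therefore has a fixed point $(u,\xi)$. The two $A_1$ terms cancel there, so $u\in S(f+\gamma^*\xi,K(u))$ for the original operator $A$, with $\xi\in\partial J(\Pi\gamma u)$.

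The hypothesis on $J$ and $\rho\ge1$ give $-\langle\xi,\gamma u\rangle\le2c_J(1+\|\gamma u\|_Y^r)$. By Lemma 2, $\|u\|$ is bounded independently of $\rho$. For large $\rho$ we thus have $\Pi\gamma u=\gamma u$, and the assertion follows. □

## 4. Optimal control

We add two hypotheses on the control problem.

$(H_U)$: $B(U)$ is bounded in $X^*$, and $(K(w))_{w\in U}$ satisfies $(H_K)$.

$(H_{\mathcal J})$: $\mathcal J\ge0$, and $\sup_{w\in U}|\mathcal J(w,u_k)-\mathcal J(w,u)|\to0$ whenever $u_k\rightharpoonup u$ in $X$.

For example, $\mathcal J$ may be an $L^p$ tracking term on $\Omega$ or $\partial\Omega$ plus any nonnegative function of $w$. No continuity of $B$ or $K$ is needed. Fix any $R>R_0$, where $R_0$ is the bound from Lemma 2 for loads in $B(U)$.

**Lemma 7.** *For $u\in K_R(w)$ there is $D$ such that $(\nabla u,D)\in\mathcal G$ and*
$$\int D\cdot\nabla(v-u)+\ell_{Bw}(u,v)\ge-g_w(u)\qquad\forall v\in K_R(w).\tag{4.1}$$
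*Moreover, $g_w\ge0$ and its zero set is $S(w)$. If $u\in S(w)$, then (4.1) holds for all $v\in K(w)$.*

*Proof.* The set $\Sigma=\{D:(\nabla u,D)\in\mathcal G\}$ is nonempty, convex and weakly compact. By measurable selection, $\Phi_{Bw}(u,v)$ is the maximum over $D\in\Sigma$ of the left side of (4.1). That expression is continuous, affine in $D$ and convex in $v$. The minimax theorem gives (4.1).

Taking $v=u$ shows that $g_w(u)\ge0$. If $g_w(u)=0$, then $\|u\|\le R_0<R$ by Lemma 2. Convexity in $v$ then extends (4.1) to $K(w)$, so $u\in S(w)$. Conversely, $S(w)\subset K_R(w)$, and $g_w$ vanishes on $S(w)$. □

In particular, $\beta(0)$ is the value of (2.2).

**Theorem 3.** *Assume $(H_\sigma),(H_A),(H_\varphi),(H_U)$, and let $A$ be strictly monotone. Then, for every $w\in U$, the set $S(w)$ is nonempty and*
$$\inf_{v\in S(w)}\langle Au-Av,u-v\rangle\le g_w(u)\qquad\forall u\in K_R(w).\tag{4.2}$$

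*Proof.* Take $D$ from Lemma 7 and let $\eta>0$. Apply Theorem 1 with a single parameter value, $u_0=u$ and $y_0=(\nabla u,D)$. It gives $v\in S(w)\subset K_R(w)$ with
$$\int D\cdot\nabla(u-v)+\ell_{Bw}(v,u)\ge-\eta .$$
Adding (4.1), we get $\mu(u,v)\le g_w(u)+\eta$. □

**Theorem 4.** *Assume the hypotheses of Theorem 3 and $(H_{\mathcal J})$. Then, for every $P$ as in Definition 3,*
$$\lim_{\lambda\to\infty}F_P(\lambda)=\sup_{\lambda\ge0}F_P(\lambda)=\beta(0)<\infty.$$
*Suppose in addition that $|\mathcal J(w,u)-\mathcal J(w,v)|\le L\,\mu(u,v)^{1/2}$ for all $w\in U$ and $u,v\in K_R(w)$. Then:*

(i) *$0\le\beta(0)-\beta(y)\le L\sqrt y$ for $y\ge0$;*

(ii) *for $P(y,z)=y+z$ and $\lambda>0$, we have $0\le\beta(0)-F_P(\lambda)\le L^2/(4\lambda)$;*

(iii) *for $P(y,z)=y+z+\sqrt z$ and $\lambda\ge L^2$, we have $F_P(\lambda)=\beta(0)$.*

*Proof.* Since $S(w)\ne\varnothing$ and $P(y,0)=y$, we have $F_P\le\beta(0)<\infty$. Suppose that $F_P(\lambda_k)<\beta(0)-\eta$ for some $\eta>0$ and $\lambda_k\to\infty$. Then there are $w_k\in U$ and $u_k\in K_R(w_k)$ with
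$$\mathcal J(w_k,u_k)<\beta(0)-\eta,\qquad g_{w_k}(u_k)\le\frac{\beta(0)}{c_P\lambda_k}.$$
Theorem 3 provides $v_k\in S(w_k)$ with $\mu(u_k,v_k)\to0$. By (3.2), along a subsequence $u_k$ and $v_k$ have the same weak limit. Hence $(H_{\mathcal J})$ gives
$$\beta(0)\le\mathcal J(w_k,v_k)=\mathcal J(w_k,u_k)+o(1),$$
a contradiction.

Under the additional assumption, (4.2) gives $\beta(0)\le\mathcal J(w,u)+L\sqrt{g_w(u)}$ for all $u\in K_R(w)$. This proves (i) and (iii). Assertion (ii) follows from $L\sqrt g\le\lambda g+L^2/(4\lambda)$. □

*Remark 2.* If $p=2$ and $Au=mu$ with a constant $m>0$, the additional assumption says that the cost is Lipschitz in the state for the $L^2$ norm on $K_R(w)$, uniformly in $w$. We do not assert that the infimum in (2.2) is attained.

Theorem 2 shows that existence of states does not need strict monotonicity. Duality does need it.

**Theorem 5.** *Let $p=2$, $\varphi=0$ and $K(w)=X$. Let $Au=mu$ with $0\le m\in L^\infty(\Omega)$, and assume $(H_A)$. The following are equivalent.*

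(a) *No nonzero element of $X$ vanishes a.e. on $\{m>0\}$; that is, $A$ is strictly monotone.*

(b) *The zero duality gap property holds for all data satisfying $(H_\sigma),(H_U),(H_{\mathcal J})$ and all $P$ as in Definition 3.*

*If (a) fails, there is an example with a positive gap for every continuous such $P$. In it $B=0$, the cost is quadratic $L^2$ tracking, and $\sigma=\nabla_ej$, where $j(x,\cdot)$ is smooth with Hessian bounded uniformly in $x$.*

*Proof.* Theorem 4 shows that (a) implies (b). Suppose that (a) fails. Take the absolute value of a function violating it, multiply by a cutoff, and rescale. We obtain $0\le\chi\in H_0^1(\Omega)$ such that $m\chi=0$ and $O=\{\chi>1\}$ has positive measure. Put $\bar u=x_1\min\{\chi,1\}$. Then $\bar u\in X$, $A\bar u=0$, and $\nabla\bar u=(1,0,\dots,0)$ a.e. on $O$.

Choose a strictly increasing function $\rho:\mathbb R\to(1,2)$, and let $b(x)=\rho(x_2)\nabla\bar u(x)$. Write $b=|b|\nu$, with $\nu$ a measurable unit vector field. For $e=s\nu+e^\perp$ with $e^\perp\cdot\nu=0$, define
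$$\sigma(x,e)=\frac{s(s-|b|)^2}{s^2+|b|^2}\,\nu+e^\perp,$$
with $\sigma(x,e)=e$ where $b=0$. This is a smooth gradient field in $e$. It is uniformly Lipschitz in $e$, because the fraction is homogeneous of degree one in $(s,|b|)$ and smooth away from the origin. Also $|\sigma|\le2|e|$ and $\sigma\cdot e\ge|e|^2/5-|b|^2$, so $(H_\sigma)$ holds. Finally, $\sigma\cdot e\ge0$, with equality exactly at $e=0$ and $e=b(x)$, and $\sigma$ vanishes at both points.

Take $B=0$ and $\mathcal J(w,u)=\|u-\bar u\|_2^2$.

*The primal value is positive.* Let $u\in S(w)$. Testing with $v=0$ gives $\nabla u\in\{0,b\}$ a.e. Thus, on $O$, we have $\partial_2u=0$ and $\phi:=\partial_1u\in\{0,\rho(x_2)\}$. Let $\zeta=(\chi-1)^+$. For $\psi\in C_c^\infty(\Omega)$, the gradient of $\zeta\psi$ vanishes a.e. outside $O$, so
$$\int\phi\,\partial_2(\zeta\psi)=\int\partial_2u\,\partial_1(\zeta\psi)=0.$$
Hence $\partial_2(\phi\zeta)=\phi\,\partial_2\zeta\in L^2$.

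On almost every line parallel to the $x_2$-axis, the quotient rule now shows that $\phi=(\phi\zeta)/\zeta$ is locally constant, up to a null set, on the open set $\{\zeta>0\}$. Since $\rho$ is injective, $\phi=0$ a.e. on $O$. Therefore $\int_O\partial_1u=0$ for every $u\in S(w)$, whereas $\int_O\partial_1\bar u=|O|$. The set $S(w)$ is bounded in $X$ and independent of $w$. So $\bar u$ is not in its $L^2$ closure, and $\beta(0)>0$.

*The dual value is zero.* The point $(\nabla\bar u,0)$ lies on the segment between $(0,0)$ and $(b,0)$, and hence in $H(x)$. Apply Lemma 6 with a single parameter value, $v=\bar u$ and $z=\bar z=(\nabla\bar u,0)$. We obtain $(0,5\tau)$-solutions $(u_\tau,y_\tau)$ with $\|u_\tau-\bar u\|_2\le\tau$ and $\|u_\tau\|\le R_0$. Since $\sigma$ is Lipschitz in $e$, we have $g_w(u_\tau)\le C\tau$. Letting $\tau\to0$ gives $F_P(\lambda)=P(0,0)=0$ for every $\lambda$. □

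In particular, a positive gap occurs for the Dirichlet problem with $m=0$. Adding any positive constant to $m$ removes it.

## 5. Corollaries

In this section we assume $(H_\sigma),(H_A),(H_\varphi)$, we let $A$ be strictly monotone, and we fix a set $K$ satisfying $(H_K)$. The first consequence is a relaxation theorem.

**Theorem 6.** *Let $v\in K$ and $\bar D\in L^{p'}(\Omega;\mathbb R^n)$ satisfy*
$$\int\bar D\cdot\nabla(\tilde v-v)+\ell_f(v,\tilde v)\ge0\qquad\forall\tilde v\in K.$$
*If $(\nabla v,\bar D)\in H(x)$ a.e., then $v$ is a weak limit of elements of $S(f,K)$. This applies, in particular, when $\sigma=\partial j$ with $j(x,\cdot)$ locally Lipschitz and $\bar D\in\partial j^{**}(x,\nabla v)$, where $j^{**}$ is the convex envelope in the gradient variable.*

*Proof.* Lemma 6 gives a $(0,5\tau)$-solution $(u_0,y_0)$ with $\|u_0-v\|_p\le\tau$. Theorem 1 gives $u\in S(f,K)$ satisfying (3.7) with $\eta=\tau$. Add (3.3) for $(u_0,y_0)$, tested with $u$. This yields $\mu(u,u_0)\le C\tau$. Let $\tau\to0$ and use (3.2).

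For the last assertion, integrating (3.1) along rays shows that $j(x,\cdot)$ is superlinear. If $d\in\partial j^{**}(x,e)$, then $e$ is therefore a convex combination of minimizers $e_i$ of $\xi\mapsto j(x,\xi)-d\cdot\xi$. Each $(e_i,d)$ belongs to $\Gamma(x)$. Since $q$ vanishes on $\mathbb R^n\times\{0\}$, lamination convexity gives $(e,d)\in H(x)$. □

The second consequence is that the solution sets obey the stability estimate of the monotone theory.

**Theorem 7.** *Let $p=2$ and $Au=mu$ with a constant $m>0$. If $f,f'\in X^*$ and $f-f'\in L^2(\Omega)$, then the $L^2$ Hausdorff distance between $S(f,K)$ and $S(f',K)$ is at most $\|f-f'\|_2/m$.*

*Proof.* Let $u\in S(f,K)$, and take $D$ from Lemma 7. Apply Theorem 1 to $(f',K)$ with $u_0=u$ and $y_0=(\nabla u,D)$, and call the resulting solution $v$. Adding (3.7) and (4.1) gives
$$m\|u-v\|_2^2\le\langle f-f',v-u\rangle+\eta\le\|f-f'\|_2\|u-v\|_2+\eta .$$
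Let $\eta\to0$, and then exchange the roles of $f$ and $f'$. □
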